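\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\expec}{\mathbb E}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\range}{range}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\scpr}{\langle}{\rangle}

\title{Sharp bounds on near-breakdown and conditioning\\
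in randomized biorthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the randomized two-sided Gram-Schmidt process applied to arbitrary
full-rank matrices $\mat X,\mat Y\in\R^{n\times m}$, with a Gaussian sketch
$\Omega$ that has $s\ge2m$ rows. Grigori, Piccinini and Simunec proved that two
\emph{fixed} unit vectors have sketched inner product at most $\delta$ in
modulus with probability at most $202\,s\delta$. We find the optimal constant,
which is at most $\sqrt{2s}$. We then treat the vectors computed by the process,
which depend on $\Omega$, and show that at step $i$ the worst-case probability
has order $\min\{1,\sqrt{is}\,\delta\}$. The computed bases have condition
number $O(m^{3/2}\sqrt s)$ whenever $s=O(m^{2-\alpha})$ with $\alpha>0$, and
$O(m^{3/2}\sqrt s\log m)$ in general. The first order is sharp, and the
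logarithm is necessary for large $s$. With $s=2m$ and failure probability $\eta$
the bound is $O(m^2/\eta)$, and no oblivious sketch of any size has a better
order. Sparse sign and Hadamard sketches can break down with probability one,
but composing them with a small Gaussian matrix restores the guarantees. The
results apply to the randomized nonsymmetric Lanczos algorithm.
\end{abstract}

\section{Introduction}

Biorthogonal bases underlie the nonsymmetric Lanczos algorithm and the methods
derived from it. They are usually built by the two-sided Gram-Schmidt process,
which divides at each step by the inner product of two new vectors. This number
can be arbitrarily small even when both input matrices have orthonormal columns,
so the condition number of the output has no a priori bound. Look-ahead
strategies \cite{PTL85} cure some of these breakdowns, but not all.

Following the randomized Gram-Schmidt process of Balabanov and Grigori
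\cite{BG22}, Grigori, Piccinini and Simunec \cite{GPS25} proposed to impose
biorthogonality on the sketches of the bases, and they observed that this often
improves the conditioning. Their explanation is the following estimate
\cite[Proposition~4.1]{GPS25}: for a Gaussian sketch with $s\ge2$ rows and fixed
unit vectors $\vec x\ne\vec y$,
\begin{equation}\label{eq:old}
 \prob(\abs{\scpr{\Omega\vec x,\Omega\vec y}}\le\delta)\le202\,s\delta .
\end{equation}
They anticipated that the dependence on $s$ could be improved, and that similar
estimates hold for other sketches. There is also a more basic obstacle to using
\eqref{eq:old}. From the second step on, the vectors $\vec q_i,\vec p_i$
computed by the process are functions of $\Omega$, so \eqref{eq:old} does not
apply to them and gives no bound on the condition number. We are not aware of an
earlier bound of either kind that holds for all inputs.

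In this work we obtain such bounds, with matching lower bounds. We first replace
$202\,s$ in \eqref{eq:old} by the optimal constant, which is at most $\sqrt{2s}$
and asymptotic to $\sqrt{2s/\pi}$. For $s\ge2m$ and every input we then prove
\[
 \prob\bigl(\abs{\scpr{\Omega\vec q_i,\Omega\vec p_i}}
   \le\delta\norm{\vec q_i}\norm{\vec p_i}\bigr)\le144\sqrt{is}\,\delta ,
\]
and we show that the extra factor $\sqrt i$ is necessary. Our main result,
Theorem~\ref{thm:main}, concerns the whole bases. If $2m\le s\le2m^{2-\alpha}$,
it gives
\[
 \prob\bigl(\max\{\kappa(\mat Q),\kappa(\mat P)\}\ge t\,m^{3/2}\sqrt s\bigr)
 \le C_\alpha/t+3e^{-s/60},\qquad t\ge1 .
\]
For larger $s$ the same holds with $C\log(2m)$ in place of $C_\alpha$. The scale
$m^{3/2}\sqrt s$ and the tail $1/t$ are attained. Moreover, for \emph{every}
distribution of $\Omega$ some input gives a condition number of at least $tm^2$
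with probability at least $c/t$. A Gaussian sketch with $2m$ rows is therefore
optimal up to a constant.

The process amounts to Gaussian elimination without pivoting on a matrix
$(\Omega\mat V)^T\Omega\mat U$, so the closest earlier work is on random
elimination. Yeung and Chan \cite{YC97} treated Gaussian matrices, and Sankar,
Spielman and Teng \cite{SST06} treated Gaussian perturbations of fixed matrices.
Random multipliers were analyzed in \cite{PQY15,DGR23}. Recently Urschel
\cite{Urs26} found the limiting law of the growth factor of a Gaussian matrix at
the scale $m^{3/2}$, and a nearly matching bound for Haar multipliers. These
models do not cover our matrix, in which the same $\Omega$ occurs on both sides
and the two factors may be correlated in any way. We handle this dependence with
the classical partition of a Wishart matrix \cite{Mui82}. We borrow from
\cite{SST06} the device of testing an inverse on a Gaussian vector, and our
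lower bounds rest on the accumulation of heavy tails that also drives
\cite[Theorem~1.3]{Urs26}. Removing the logarithm from the upper bound needs a
further ingredient: long basis vectors produced at distant steps are rarely
aligned.

Section~\ref{sec:prelim} collects the tools. The upper bounds are proved in
Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:appl} deals with fast sketches and the Lanczos algorithm, and
Section~\ref{sec:concl} concludes. All results concern exact arithmetic.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\mat A^\dagger$
for the pseudoinverse, and $\kappa(\mat A)=\norm{\mat A}\norm{\mat A^\dagger}$.
For an $n\times m$ basis $\mat U$, the matrix $\mat U_i$ consists of its first
$i$ columns $\vec u_1,\dots,\vec u_i$. For a square coefficient matrix $\mat M$,
the matrix $\mat M_i$ is its leading $i\times i$ block. We write
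$\vec x\perp_\Omega\cP$ if $\Omega\vec x\perp\Omega\cP$. A standard Gaussian
matrix has independent $\mathcal N(0,1)$ entries, and a \emph{Gaussian sketch}
is $\Omega=\mat G/\sqrt s$ with $\mat G\in\R^{s\times n}$ standard Gaussian. No
relation between $s$ and $n$ is assumed. We denote by $\chi_k$ the norm of a
standard Gaussian vector in $\R^k$, and we put
$\norm{Z}_{L^\nu}=(\expec\abs Z^\nu)^{1/\nu}$. The letters $c,C$ denote positive
absolute constants that may change from line to line, and $C_\alpha$ depends
only on $\alpha$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The randomized two-sided Gram-Schmidt process}

Let $\mat X,\mat Y\in\R^{n\times m}$ be fixed and of rank $m$. Put
$\cQ_i=\range(\mat X_i)$, $\cP_i=\range(\mat Y_i)$, $\cQ=\cQ_m$ and $\cP=\cP_m$.
At step $i$, the process \cite[Algorithm~3.1]{GPS25} computes nonzero vectors
\[
 \vec q_i\in\cQ_i,\quad\vec q_i\perp_\Omega\cP_{i-1},\qquad
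 \vec p_i\in\cP_i,\quad\vec p_i\perp_\Omega\cQ_{i-1}.
\]
It breaks down if $\scpr{\Omega\vec q_i,\Omega\vec p_i}=0$. Otherwise the vectors
are scaled so that $\scpr{\Omega\vec q_i,\Omega\vec p_i}=1$ and
$\norm{\vec q_i}=\norm{\vec p_i}$, which is the balanced normalization of
\cite[Remark~2.4]{GPS25}. These conditions determine the pair up to a common
sign. The outputs are $\mat Q=[\vec q_1,\dots,\vec q_m]$ and
$\mat P=[\vec p_1,\dots,\vec p_m]$. The closeness to breakdown at step $i$ is
measured by
\[
 \gamma_i=\frac{\norm{\vec q_i}\norm{\vec p_i}}
   {\abs{\scpr{\Omega\vec q_i,\Omega\vec p_i}}}
 =\norm{\vec q_i}^2=\norm{\vec p_i}^2 .
\]

Let $\mat U$ and $\mat V$ be the orthonormal factors in the thin QR
factorizations of $\mat X$ and $\mat Y$, and set
\[
 \mat M=(\Omega\mat V)^T\Omega\mat U\in\R^{m\times m}.
\]
The process runs to completion exactly when all the $\mat M_i$ are invertible.
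In that case $\mat Q=\mat U\mat R$ and $\mat P=\mat V\mat T$, where
$\mat R,\mat T$ are upper triangular and $\mat T^T\mat M\mat R=\mat I$. Taking
leading blocks gives $\mat M_i^{-1}=\mat R_i\mat T_i^T$. Hence, with
$\mat N_0=\mat 0$,
\begin{equation}\label{eq:increment}
 \mat N_i:=\mat Q_i\mat P_i^T=\mat U_i\mat M_i^{-1}\mat V_i^T,\qquad
 \vec q_i\vec p_i^T=\mat N_i-\mat N_{i-1},\qquad
 \gamma_i=\norm{\mat N_i-\mat N_{i-1}} .
\end{equation}
Since $\mat R^{-1}=\mat T^T\mat M$ and $\mat T^{-T}=\mat M\mat R$, we also have
\begin{equation}\label{eq:kappa}
 \max\{\kappa(\mat Q),\kappa(\mat P)\}\le\norm{\mat M}\norm{\mat Q}\norm{\mat P}.
\end{equation}

We will use a standard block inversion formula (compare
\cite[Lemma~4.6]{Urs26}). If the matrix on the left is invertible and the
columns of $\mat Z$ form a basis of $\ker\mat A$, direct multiplication shows
that
\begin{equation}\label{eq:block}
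 \begin{bmatrix}\mat A\\ \mat L\end{bmatrix}^{-1}
 =[\mat A^\dagger,\ \mat 0]
  +\mat Z(\mat L\mat Z)^{-1}[-\mat L\mat A^\dagger,\ \mat I].
\end{equation}

\subsection{Gaussian matrices}

Let $\mat B\in\R^{s\times k}$ be standard Gaussian with $k\le s$. By
\cite[Theorem~II.13]{DS01}, each of the events
$\norm{\mat B}\ge\sqrt s+\sqrt k+u$ and
$\sigma_{\min}(\mat B)\le\sqrt s-\sqrt k-u$ has probability at most
$e^{-u^2/2}$. For $s\ge2m$, taking $u=\sqrt s$ and $u=0.19\sqrt s$ shows that
the event
\[
 \cE=\bigl\{\norm{\Omega\vec x}\le3\norm{\vec x}\ \ \forall\vec x\in\cQ+\cP,
 \quad\norm{\Omega\vec x}\ge\tfrac1{10}\norm{\vec x}\ \
 \forall\vec x\in\cQ\cup\cP\bigr\}
\]
satisfies $\prob(\cE^c)\le3e^{-s/60}$. On $\cE$ we have $\norm{\mat M}\le9$.

From \cite[Propositions~10.1 and~10.2]{HMT11} we take the following bounds, in
which $\mat A\in\R^{\ell\times s}$ is fixed, and the last two require $s\ge4$
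and $k\le s/2$:
\begin{equation}\label{eq:hmt}
 \expec\norm{\mat A\mat B}\le\sqrt k\,\norm{\mat A}+\norm{\mat A}_F,\qquad
 \expec\norm{\mat B^\dagger}\le\frac{2e}{\sqrt s},\qquad
 \expec\norm{\mat B^\dagger}_F^2=\frac{k}{s-k-1}.
\end{equation}
(For $k=1$ the last two follow from $\expec\chi_s^{-2}=1/(s-2)$.) The identity
$\expec\chi_k^\nu=2^{\nu/2}\Gamma(\frac{k+\nu}2)/\Gamma(\frac k2)$, valid for
$\nu>-k$, and Stirling's formula give, for $\nu\ge2$,
\begin{equation}\label{eq:chi}
 \norm{\chi_1}_{L^\nu}\ge c\sqrt\nu,\qquad
 \norm{\chi_k}_{L^\nu}\le C\sqrt{k+\nu},\qquad
 \norm{1/\chi_k}_{L^\nu}\le C/\sqrt k\quad(\nu\le k/2).
\end{equation}

\subsection{Conditioning on the first rows}

The next lemma says that, once the sketched inner products with $\cP_i$ are
known, the vectors sketch-orthogonal to $\cP_i$ see a fresh Gaussian sketch. It
is a form of the independence of the Schur complement of a Wishart matrix
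\cite[Theorem~3.2.10]{Mui82}, and we prove the version that we need.

Fix $0\le i<m$. Let $\cF_i$ be the $\sigma$-algebra generated by
$\mat V_i^T\mat G^T\mat G$. Let $\mat V_\perp$ be an orthonormal basis of
$\cP_i^\perp$, and write $\vec x'=\mat V_\perp^T\vec x$. The matrices
$\mat B=\mat G\mat V_i$ and $\mat H=\mat G\mat V_\perp$ are independent and
standard Gaussian.

\begin{lemma}\label{lem:fresh}
Let $s\ge2m$. There is a standard Gaussian matrix
$\widetilde{\mat G}\in\R^{(s-i)\times(n-i)}$, independent of $\cF_i$, such that
almost surely the following hold for all $\vec q\in\cQ$ with
$\vec q\perp_\Omega\cP_i$.
\begin{enumerate}[label=(\roman*)]
\item $\scpr{\mat G\vec p,\mat G\vec q}
  =\scpr{\widetilde{\mat G}\vec p',\widetilde{\mat G}\vec q'}$ for all
  $\vec p\in\R^n$.
\item $\vec q=\mat V_\perp\vec q'-\mat V_i\mat B^\dagger\mat H\vec q'$. In
  particular, the map $\vec q\mapsto\vec q'$ is injective on such vectors.
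\item On $\cE$ we have $\norm{\vec q}\le30\norm{\vec q'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an orthogonal matrix $[\mat O_1,\mat O_2]$, as a measurable function of
$\mat B$, with $\range(\mat O_1)=\range(\mat B)$. Put
$\widetilde{\mat G}=\mat O_2^T\mat H$. By rotational invariance,
$\widetilde{\mat G}$ is standard Gaussian and independent of
$(\mat B,\mat O_1^T\mat H)$. This pair determines
$\mat V_i^T\mat G^T\mat G=\mat B^T\mat B\mat V_i^T+\mat B^T\mat H\mat V_\perp^T$.

The hypothesis on $\vec q$ means that $\mat B^T\mat G\vec q=\vec0$, so
$\mat G\vec q\in\range(\mat O_2)$. Since
$\mat O_2^T\mat G=\widetilde{\mat G}\mat V_\perp^T$, we get $(i)$. Writing
$\vec q=\mat V_i\vec d+\mat V_\perp\vec q'$, we have
$\mat B^T(\mat B\vec d+\mat H\vec q')=\vec0$, which is $(ii)$. For $(iii)$, note
that $\mat V_\perp\vec q'\in\cQ+\cP$. So on $\cE$,
\[
 \norm{\Omega\vec q}^2=\scpr{\Omega\vec q,\Omega\mat V_\perp\vec q'}
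 \le3\norm{\Omega\vec q}\norm{\vec q'}
 \qquad\text{and}\qquad\norm{\vec q}\le10\norm{\Omega\vec q}.\qedhere
\]
\end{proof}

\section{Theoretical analysis}\label{sec:upper}

Throughout this section $\Omega$ is a Gaussian sketch. We move from fixed
vectors to fixed subspaces, then to the computed vectors, and finally to the
computed bases.

\subsection{Fixed vectors}

We begin with the optimal form of \eqref{eq:old}. Define
$c_s=\Gamma(\frac{s-1}2)/(\sqrt\pi\,\Gamma(\frac s2))$, so that
$s\,c_s\sim\sqrt{2s/\pi}$ as $s\to\infty$.

\begin{proposition}\label{prop:fixed}
Let $s\ge2$ and $\delta>0$, and let $\vec x,\vec y$ be fixed unit vectors. Then
\[
 \prob(\abs{\scpr{\Omega\vec x,\Omega\vec y}}\le\delta)
 \le s\,c_s\,\delta\le\sqrt{2s}\,\delta .
\]
The probability is largest when $\vec x\perp\vec y$. In that case its ratio to
$s\,c_s\,\delta$ tends to $1$ as $\delta\to0$.
\end{proposition}

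\begin{proof}
Let $\rho=\scpr{\vec x,\vec y}$, and let $\vec g,\vec h\in\R^s$ be independent
standard Gaussian vectors. The pair $(\mat G\vec x,\mat G\vec y)$ has the law of
$(a\vec g+b\vec h,\,a\vec g-b\vec h)$, where $a^2=(1+\rho)/2$ and
$b^2=(1-\rho)/2$. Hence $\scpr{\mat G\vec x,\mat G\vec y}$ has the law of
\[
 \frac r2(\rho+\beta),\qquad r=\norm{\vec g}^2+\norm{\vec h}^2,\qquad
 \beta=\frac{\norm{\vec g}^2-\norm{\vec h}^2}{r}.
\]
The variable $(1+\beta)/2$ has the $\mathrm{Beta}(s/2,s/2)$ law and is
independent of $r$. So $\beta$ has density proportional to $(1-\beta^2)^{s/2-1}$
on $(-1,1)$, which is even and nonincreasing in $\abs\beta$. For each $r$, the
probability that $\abs{\rho+\beta}\le2s\delta/r$ is therefore largest at
$\rho=0$.

For $\rho=0$, the inner product $\scpr{\mat G\vec x,\mat G\vec y}$ is distributed
as $\chi_s$ times an independent $\mathcal N(0,1)$ variable. Its density is
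continuous and is largest at the origin, where it equals
$(2\pi)^{-1/2}\expec\chi_s^{-1}=c_s/2$. This gives the first inequality and its
sharpness. Finally, $c_2=1$, and for $s\ge3$ we have
$c_s^2\le\frac2\pi\expec\chi_s^{-2}=\frac2{\pi(s-2)}\le\frac2s$.
\end{proof}

\subsection{Fixed subspaces and the computed vectors}

The matrix version of Proposition~\ref{prop:fixed} holds uniformly in the angles
between the two subspaces.

\begin{proposition}\label{prop:inverse}
Let $\mat U,\mat V\in\R^{n\times m}$ be any fixed matrices with orthonormal
columns, and let $s\ge2m$. Then $\mat M=(\Omega\mat V)^T\Omega\mat U$ is almost
surely invertible. For every fixed unit vector $\vec b$ and every $t>0$,
\[
 \prob(\norm{\mat M^{-1}\vec b}\ge t)\le\frac{12\sqrt s}{t},\qquad
 \prob(\norm{\mat M^{-1}}\ge t)\le\frac{36\sqrt{ms}}{t}.
\]
The same bounds hold for $\mat M^T$.
\end{proposition}

\begin{proof}
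We first check that $\det\mat M$ is a nonzero polynomial in $\Omega$. After
rotating the two bases we may assume that $\mat V^T\mat U=\mat D$ is diagonal
and nonnegative. If $\Omega$ is $(\mat U+\mat V)^T$ padded with zero rows, then
$\mat M=(\mat I+\mat D)^2$ is invertible.

For the first bound, rotate $\mat V$ so that $\vec b=\vec e_m$, and apply
Lemma~\ref{lem:fresh} with $i=m-1$. The first $m-1$ rows of $\mat M$ are
$\cF_{m-1}$-measurable. So we can choose an $\cF_{m-1}$-measurable unit vector
$\vec z$ in their kernel. With $\vec q=\mat U\vec z$, we have
\[
 \mat M\vec z=\xi\vec e_m,\qquad
 \xi=\tfrac1s\scpr{\widetilde{\mat G}\vec v_m',\widetilde{\mat G}\vec q'},\qquad
 \norm{\mat M^{-1}\vec e_m}=1/\abs\xi .
\]
Here $\norm{\vec v_m'}=1$, and $\widetilde{\mat G}$ has
$s-m+1\ge\max\{2,s/2\}$ rows. Conditionally on $\cF_{m-1}$ the vector $\vec q'$
is fixed, so Proposition~\ref{prop:fixed} gives
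\begin{equation}\label{eq:xi}
 \prob(\abs\xi\le1/t\mid\cF_{m-1})\le\frac{s\,c_{s-m+1}}{t\norm{\vec q'}}
 \le\frac{2\sqrt s}{t\norm{\vec q'}} .
\end{equation}
If $m=1$, then $\norm{\vec q'}=1$. Otherwise, let $\mat F$ be a fixed orthonormal
basis of $\mat V_\perp^T\cQ$; it has at most $m$ columns. By
Lemma~\ref{lem:fresh}$(ii)$ we have
$1/\norm{\vec q'}\le1+\norm{\mat B^\dagger\mat H\mat F}$. Since $\mat H\mat F$
is standard Gaussian and independent of $\mat B$, \eqref{eq:hmt} yields
\[
 \expec\frac1{\norm{\vec q'}}
 \le1+2e\sqrt{\frac ms}+\sqrt{\frac{m-1}{s-m}}\le2+\sqrt2\,e<6 .
\]
Taking expectations in \eqref{eq:xi} proves the first bound.

For the second we argue as in \cite{SST06}. Let $\vec g\in\R^m$ be an independent
standard Gaussian vector, and let $\vec w$ be a top right singular vector of
$\mat M^{-1}$. Then
$\norm{\mat M^{-1}\vec g}\ge\norm{\mat M^{-1}}\abs{\scpr{\vec g,\vec w}}$, and
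$\prob(\chi_1\ge3/4)>4/9$. Therefore
\[
 \frac49\,\prob(\norm{\mat M^{-1}}\ge t)
 \le\prob\Bigl(\norm{\mat M^{-1}\vec g}\ge\frac{3t}4\Bigr)
 \le\frac{16\sqrt s\;\expec\norm{\vec g}}t\le\frac{16\sqrt{ms}}t .
\]
Exchanging $\mat U$ and $\mat V$ transposes $\mat M$.
\end{proof}

Although $\vec q_i$ and $\vec p_i$ depend on $\Omega$, the identity
\eqref{eq:increment} expresses their product through fixed subspaces. This gives
the analogue of \eqref{eq:old} for the computed vectors.

\begin{theorem}\label{thm:pivot}
Let $s\ge2m$. For every input of full rank, the process almost surely does not
break down. For all $i\le m$ and $\delta>0$,
\[
 \prob\bigl(\abs{\scpr{\Omega\vec q_i,\Omega\vec p_i}}
   \le\delta\norm{\vec q_i}\norm{\vec p_i}\bigr)
 =\prob(\gamma_i\ge1/\delta)\le144\sqrt{is}\,\delta .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:inverse} applies to each $\mat M_i$. By
\eqref{eq:increment}, the inequality $\gamma_i\ge1/\delta$ forces
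$\norm{\mat N_i}=\norm{\mat M_i^{-1}}$ or $\norm{\mat N_{i-1}}$ to be at least
$1/(2\delta)$. Each of these events has probability at most
$72\sqrt{is}\,\delta$.
\end{proof}

Since $i\le s/2$, this bound is always below $102\,s\delta$. It is thus stronger
than \eqref{eq:old}, even though the vectors are no longer fixed.

\subsection{Alignment of the basis vectors}

Summing Theorem~\ref{thm:pivot} over the steps controls $\norm{\mat Q}_F$, at the
price of a logarithm. To bound $\norm{\mat Q}$ without this loss we must compare
the directions of different columns. For $1\le i<j\le m$, let
\[
 \mat M_{i,j}=(\Omega\mat V_i)^T\Omega\mat U_j\in\R^{i\times j}.
\]
This matrix is $\cF_i$-measurable and almost surely has rank $i$. We first show
that its smallest singular value improves linearly with $j-i$.

\begin{lemma}\label{lem:rect}
Let $s\ge2m$, $d=j-i$ and $2\le\nu\le d/2$. Then
\[
 \bigl\lVert\,\norm{\mat M_{i,j}^\dagger}\one_\cE\bigr\rVert_{L^\nu}
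 \le C\sqrt{ms}/d .
\]
\end{lemma}

\begin{proof}
It suffices to take $\nu=d/2$. We first bound $\mat M_{i,j}^\dagger\vec b$ for a
fixed unit vector $\vec b$. Rotating $\mat V_i$ does not change $\cE$, so we may
assume that $\vec b=\vec e_i$. Let
$\mathcal K=\{\vec q\in\cQ_j:\vec q\perp_\Omega\cP_{i-1}\}$, which has dimension
at least $d+1$. Since $\mat M_{i,j}^\dagger\vec e_i$ is the solution of minimal
norm of $\mat M_{i,j}\vec z=\vec e_i$,
\[
 \norm{\mat M_{i,j}^\dagger\vec e_i}^{-1}
 =\max\{\scpr{\Omega\vec v_i,\Omega\vec q}:\vec q\in\mathcal K,\ \norm{\vec q}=1\}.
\]
Apply Lemma~\ref{lem:fresh} with index $i-1$. The image of $\mathcal K$ under
$\vec q\mapsto\vec q'$ has dimension at least $d+1$. Choose an
$\cF_{i-1}$-measurable matrix $\mat K$ with $d$ orthonormal columns that lie in
this image and are orthogonal to $\vec v_i'$. By parts $(i)$ and $(iii)$ of the
lemma, on $\cE$ we have
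\[
 \norm{\mat M_{i,j}^\dagger\vec e_i}^{-1}
 \ge\frac{\norm{(\widetilde{\mat G}\mat K)^T\widetilde{\mat G}\vec v_i'}}{30s}.
\]
Given $\cF_{i-1}$, the matrices $\widetilde{\mat G}\mat K$ and
$\widetilde{\mat G}\vec v_i'$ are independent and standard Gaussian. So the
numerator is distributed as a product $\chi_{s-i+1}\chi_d$ of independent
variables. As $s-i+1\ge s/2\ge d$, \eqref{eq:chi} gives
\[
 \bigl\lVert\,\norm{\mat M_{i,j}^\dagger\vec b}\one_\cE\bigr\rVert_{L^\nu}
 \le C\sqrt{s/d}.
\]
Now replace $\vec b$ by an independent standard Gaussian vector in $\R^i$, and
keep only its component along a top right singular vector of
$\mat M_{i,j}^\dagger$. We obtain
\[
 \norm{\chi_1}_{L^\nu}\,
 \bigl\lVert\,\norm{\mat M_{i,j}^\dagger}\one_\cE\bigr\rVert_{L^\nu}
 \le C\norm{\chi_i}_{L^\nu}\sqrt{s/d}.
\]
The claim follows from \eqref{eq:chi}, because $\nu=d/2$ and $i+\nu\le m$.
\end{proof}

The second lemma bounds $\mat N_j$ along a direction that may depend on the first
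$i$ steps.

\begin{lemma}\label{lem:direction}
Let $s\ge2m$ and $1\le i<j\le m$, and let $\vec x\in\R^n$ be an
$\cF_i$-measurable unit vector. There is a random variable $\zeta\ge0$ such that
\[
 \prob(\zeta\ge t\mid\cF_i)\le C\sqrt s/t\quad\text{for all }t>0,\qquad
 \norm{\vec x^T\mat N_j}\le\norm{\mat M_{i,j}^\dagger}\,\zeta\quad\text{on }\cE .
\]
\end{lemma}

\begin{proof}
Put $d=j-i$ and $\mat A=\mat M_{i,j}$, and let $\mat L$ consist of the last $d$
rows of $\mat M_j$. Apply Lemma~\ref{lem:fresh} with index $i$. By part $(ii)$,
there is an $\cF_i$-measurable basis $\mat Z\in\R^{j\times d}$ of $\ker\mat A$
such that $\mat K=\mat V_\perp^T\mat U_j\mat Z$ has orthonormal columns. By part
$(iii)$, $\norm{\mat Z}\le30$ on $\cE$. By part $(i)$,
\[
 \mat L\mat Z=\tfrac1s
 \bigl(\widetilde{\mat G}[\vec v_{i+1}',\dots,\vec v_j']\bigr)^T
 \widetilde{\mat G}\mat K .
\]
Conditionally on $\cF_i$, this is $(s-i)/s\ge1/2$ times a matrix of the form
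considered in Proposition~\ref{prop:inverse}, with dimension $d$ and $s-i\ge2d$
rows in the sketch. Write $\mat Z^T\mat U_j^T\vec x=\lambda\vec a$, where
$\vec a$ is an $\cF_i$-measurable unit vector and $0\le\lambda\le\norm{\mat Z}$.
Then $\zeta_0=\norm{\vec a^T(\mat L\mat Z)^{-1}}$ satisfies
$\prob(\zeta_0\ge t\mid\cF_i)\le24\sqrt s/t$.

On $\cE$ we have $\norm{\mat L}\le9$ and
$1\le\norm{\mat A}\norm{\mat A^\dagger}\le9\norm{\mat A^\dagger}$. Hence
\eqref{eq:block} gives
\[
 \norm{\vec x^T\mat N_j}
 \le\norm{\mat A^\dagger}+30\zeta_0\bigl(9\norm{\mat A^\dagger}+1\bigr)
 \le\norm{\mat A^\dagger}(1+540\zeta_0).
\]
We take $\zeta=1+540\zeta_0$.
\end{proof}

\subsection{Condition number of the bases}

We can now prove the main result. Nothing is assumed about the conditioning of
the inputs or the angles between their ranges.

\begin{theorem}\label{thm:main}
Let $\mat X,\mat Y\in\R^{n\times m}$ have full rank, and let $\Omega$ be a
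Gaussian sketch with $s\ge2m$ rows. Put
$K=\max\{\kappa(\mat Q),\kappa(\mat P)\}$, and let $t\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For all $s\ge 2m$,
\[
 \prob\bigl(K\ge t\,m^{3/2}\sqrt s\bigr)\le\frac{C\log(2m)}t+3e^{-s/60}.
\]
\item If in addition $s\le2m^{2-\alpha}$ for some $\alpha\in(0,1]$, then
\[
 \prob\bigl(K\ge t\,m^{3/2}\sqrt s\bigr)\le\frac{C_\alpha}t+3e^{-s/60}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau=m^{3/2}\sqrt s$ and $\theta=t\tau/9$. By \eqref{eq:kappa}, on $\cE$ the
inequality $K\ge t\tau$ implies $\norm{\mat Q}\norm{\mat P}\ge\theta$. By
Theorem~\ref{thm:pivot},
\begin{equation}\label{eq:gamma}
 \prob(\gamma_i\ge u)\le\frac{144\sqrt{ms}}u\quad(u>0),\qquad
 \prob\bigl(\max_i\gamma_i>\theta\bigr)\le\frac Ct .
\end{equation}

For $(i)$, we have
$\norm{\mat Q}\norm{\mat P}\le\norm{\mat Q}_F\norm{\mat P}_F=\sum_i\gamma_i$, and
we use the usual truncation for sums of weak-$L^1$ variables. The terms with
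$\gamma_i\le\theta/(2m)$ contribute at most $\theta/2$. Integrating the tail
bound in \eqref{eq:gamma} gives
\[
 \expec\sum_i\gamma_i\one_{\{\theta/(2m)<\gamma_i\le\theta\}}
 \le144\,\tau\,(1+\log(2m)).
\]
Markov's inequality and the second bound in \eqref{eq:gamma} prove $(i)$.

For $(ii)$, let $\nu=\lceil20/\alpha\rceil$ and
$\mathcal A=\cE\cap\{\max_i\gamma_i\le\theta\}$. We will show that
\begin{equation}\label{eq:fourth}
 \expec\bigl[\norm{\mat Q}^4\one_{\mathcal A}\bigr]\le C_\alpha\,t\,\tau^2 .
\end{equation}
The event $\mathcal A$ is unchanged when $\mat X$ and $\mat Y$ are exchanged, so
the same bound then holds for $\mat P$. By Markov's inequality, the event
$\mathcal A\cap\{\max(\norm{\mat Q}^2,\norm{\mat P}^2)\ge\theta\}$ has
probability at most $C_\alpha/t$. Together with \eqref{eq:gamma} and the bound on
$\prob(\cE^c)$, this proves $(ii)$.

To prove \eqref{eq:fourth}, we start from
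$\norm{\mat Q}^4\le\norm{\mat Q^T\mat Q}_F^2=\sum_{i,j}\scpr{\vec q_i,\vec q_j}^2$.
Write $\bar Y=\min\{Y,\theta\}$ for a random variable $Y\ge0$. If
$\prob(Y\ge u)\le a/u$ for all $u>0$, integration gives
\begin{equation}\label{eq:trunc}
 \expec\,\bar Y^{r}\le\frac r{r-1}\,a\,\theta^{r-1}\qquad(r>1).
\end{equation}
For the pairs with $\abs{i-j}\le2\nu$, we use
$\scpr{\vec q_i,\vec q_j}^2\le(\gamma_i^2+\gamma_j^2)/2$. On $\mathcal A$ these
pairs contribute at most $(4\nu+1)\sum_i\bar\gamma_i^2$. By \eqref{eq:trunc}, the
expectation of this quantity is at most $C\nu\tau\theta\le C_\alpha t\tau^2$.

Now let $j>i+2\nu$. The variable $\gamma_i$ and, with a measurable choice of
sign, the unit vector $\hat{\vec q}_i=\vec q_i/\norm{\vec q_i}$ are
$\cF_i$-measurable, since they are determined by $\mat M_i$. For $\ell>i$, let
$\zeta_{i\ell}$ be the variable that Lemma~\ref{lem:direction} associates with
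$\hat{\vec q}_i$ and $\mat N_\ell$. By \eqref{eq:increment},
\[
 \scpr{\vec q_i,\vec q_j}^2
 \le\gamma_i\gamma_j\abs{\scpr{\hat{\vec q}_i,\hat{\vec q}_j}},\qquad
 \gamma_j\abs{\scpr{\hat{\vec q}_i,\hat{\vec q}_j}}
 =\norm{\hat{\vec q}_i^T(\mat N_j-\mat N_{j-1})} .
\]
On $\mathcal A$, the last quantity is at most $\theta$, and also at most
$\sum_{\ell\in\{j-1,j\}}\norm{\mat M_{i,\ell}^\dagger}\zeta_{i\ell}$. Since
$9\norm{\mat M_{i,\ell}^\dagger}\ge1$ on $\cE$, it is at most
$9\sum_{\ell\in\{j-1,j\}}\norm{\mat M_{i,\ell}^\dagger}\bar\zeta_{i\ell}$. Thus
on $\mathcal A$ the pairs with $\abs{i-j}>2\nu$ contribute at most
\begin{equation}\label{eq:far}
 36\sum_i\sum_{\ell\ge i+2\nu}\bar\gamma_i\,\bar\zeta_{i\ell}\,
 \norm{\mat M_{i,\ell}^\dagger}\one_\cE .
\end{equation}
Let $r=\nu/(\nu-1)$. Apply \eqref{eq:trunc} first to $\zeta_{i\ell}$,
conditionally on $\cF_i$, and then to $\gamma_i$. This gives
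\[
 \expec(\bar\gamma_i\bar\zeta_{i\ell})^r\le C\nu^2s\sqrt m\,\theta^{2(r-1)},
 \qquad\text{hence}\qquad
 \norm{\bar\gamma_i\bar\zeta_{i\ell}}_{L^r}\le C\nu^2s\sqrt m\,\theta^{2/\nu}.
\]
By H\"older's inequality and Lemma~\ref{lem:rect}, the expectation of
\eqref{eq:far} is at most
\[
 C\nu^2s\sqrt m\,\theta^{2/\nu}\sum_i\sum_{\ell>i}\frac{\sqrt{ms}}{\ell-i}
 \le C\nu^2\,\tau^2\,\frac{\sqrt s}m\,\theta^{2/\nu}\log(2m).
\]
The hypothesis on $s$ gives $\sqrt s/m\le\sqrt2\,m^{-\alpha/2}$ and
$\theta\le tm^{5/2}$. In particular $\theta^{2/\nu}\le t\,m^{\alpha/4}$. The last
display is therefore at most
$C\nu^2t\tau^2m^{-\alpha/4}\log(2m)\le C_\alpha t\tau^2$, and \eqref{eq:fourth}
follows.
\end{proof}

\section{Optimality of the bounds}\label{sec:lower}

Our lower bounds hold for every normalization of the columns. We define
$\kappa_*(\mat Q)$ as the infimum of $\kappa(\mat Q\mat D)$ over invertible
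diagonal matrices $\mat D$, and we set $\kappa_*(\mat Q)=\infty$ in case of
breakdown. For every $j$,
\begin{equation}\label{eq:kstar}
 \kappa_*(\mat Q)\ge\norm{\vec q_j}\norm{\vec e_j^T\mat Q^\dagger},
\end{equation}
because the right-hand side is unchanged by column scaling and is at most
$\kappa(\mat Q)$.

For a square matrix $\mat W$ with invertible leading blocks, put
\[
 \Delta_j(\mat W)=\mat W_j^{-1}
  -\begin{bmatrix}\mat W_{j-1}^{-1}&\vec0\\ \vec0^T&0\end{bmatrix}.
\]
This matrix has rank one, and $\gamma_j=\norm{\Delta_j(\mat M)}$. The estimates
that we need when $\mat W$ is standard Gaussian are in Lemma~\ref{lem:tech} in
the appendix.

\subsection{Gaussian sketches}

We first show that Theorems~\ref{thm:pivot} and~\ref{thm:main}$(ii)$ have the
right order in all parameters, apart from the exponentially small term.

\begin{proposition}\label{prop:sharp}
Let $\Omega$ be a Gaussian sketch with $s\ge2m$ rows.
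\begin{enumerate}[label=(\roman*)]
\item If $\cQ\perp\cP$, then
 $\prob(\gamma_i\ge1/\delta)\ge c\min\{1,\sqrt{is}\,\delta\}$ for all $i\le m$
 and $\delta>0$.
\item If $m\ge2$, there is an input with orthonormal columns such that
 $\prob(\kappa_*(\mat Q)\ge t\,m^{3/2}\sqrt s)\ge c/t$ for all $t\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\cQ_k\perp\cP_k$. Then $\mat G\mat U_k$ and
$\mat B=\mat G\mat V_k$ are independent. Let $\mat B=\mat O\mat L^T$ be a thin QR
factorization. The matrix $\mat W=\mat O^T\mat G\mat U_k$ is standard Gaussian
and independent of $\mat B$, and $\mat M_k=\mat L\mat W/s$. Since $\mat L$ is
lower triangular, for $j\le k$ we have
\begin{equation}\label{eq:reduce}
 \gamma_j=s\norm{\Delta_j(\mat W)\mat L_j^{-1}}
 \ge s\norm{\Delta_j(\mat W)}/\norm{\mat B}.
\end{equation}
With probability at least $1/2$ we have $\norm{\mat B}\le C\sqrt s$. Taking
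$k=j=i$ and using Lemma~\ref{lem:tech}$(i)$ proves $(i)$.

For $(ii)$, let $k=\lfloor m/2\rfloor$ and $\mat X=[\vec e_1,\dots,\vec e_m]$.
Obtain $\mat Y$ from $\mat X$ by exchanging the first $k$ columns with the next
$k$. Then $\cQ_k\perp\cP_k$, while $\cQ=\cP$. By sketch-biorthogonality, the
$j$-th coordinate of $\vec p_j\in\cQ$ in the basis $\mat Q$ is
$\norm{\Omega\vec p_j}^2$. So for $j\le k$,
\[
 \norm{\vec e_j^T\mat Q^\dagger}
 \ge\frac{\norm{\Omega\vec p_j}^2}{\norm{\vec p_j}}
 \ge\frac{\sigma_{\min}(\mat B)^2}{s}\norm{\vec p_j}.
\]
By \eqref{eq:hmt} and Markov's inequality, with probability at least $1/2$ all
singular values of $\mat B$ lie in $[c\sqrt s,C\sqrt s]$. On this event,
\eqref{eq:kstar} and \eqref{eq:reduce} give
$\kappa_*(\mat Q)\ge c\sqrt s\max_{j\le k}\norm{\Delta_j(\mat W)}$. The event is
independent of $\mat W$, so Lemma~\ref{lem:tech}$(ii)$ concludes the proof.
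\end{proof}

The logarithm in Theorem~\ref{thm:main}$(i)$ cannot be removed. For very large
sketches, many long basis vectors can point in nearly the same direction.

\begin{proposition}\label{prop:log}
For each $m\ge8$ there is an input with orthonormal columns such that, for
Gaussian sketches,
\[
 \liminf_{s\to\infty}\
 \prob\bigl(\kappa_*(\mat Q)\ge c\,m^{3/2}\sqrt s\,\log m\bigr)\ge c .
\]
\end{proposition}

\begin{proof}
Let $k=\lfloor m/4\rfloor$. Let $\pi$ be the permutation that exchanges $a$ with
$3k+a$, and $k+2a-1$ with $k+2a$, for $a=1,\dots,k$, and that fixes the other
indices. Take $\vec x_a=\vec e_a$ and $\vec y_a=\vec e_{\pi(a)}$. Let $\mat S$ be
the leading $m\times m$ block of $\Omega^T\Omega$, so that
$M_{ab}=S_{\pi(a),b}$. By the central limit theorem, $\sqrt s(\mat S-\mat I)$
converges in law to a symmetric matrix $\mat E$ whose entries above the diagonal
are independent $\mathcal N(0,1)$ variables. By Skorokhod's theorem we may assume
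that the convergence is almost sure. In particular $\sigma_{\min}(\mat M)\to1$.

For diagonal $\mat D$ we have $(\mat R\mat D)^{-1}=\mat D^{-1}\mat T^T\mat M$, so
$\kappa(\mat Q\mat D)\ge
\sigma_{\min}(\mat M)\norm{\mat R\mat D}\norm{\mat T\mat D^{-1}}$. By the
Cauchy--Schwarz inequality, for all unit vectors $\vec f,\vec g\in\R^m$,
\begin{equation}\label{eq:variation}
 \kappa_*(\mat Q)\ge\sigma_{\min}(\mat M)
 \sum_j\abs{\vec f^T\vec r_j\vec t_j^T\vec g}.
\end{equation}
Here $\vec r_j\vec t_j^T$ is $\Delta_j(\mat M)$ padded with zeros.

Fix $j=k+2\ell-1$ with $\ell\le k$. Put $I=\{1,\dots,k,j\}$ and
$J=\{k+1,\dots,j-1\}$. The block $\mat M_{JJ}$ tends to a permutation matrix, the
blocks $\mat M_{IJ}$ and $\mat M_{JI}$ are $O(s^{-1/2})$, and
\[
 \sqrt s\,\mat M_{II}\to
 \begin{bmatrix}\mat W&\vec b_\ell\\ \vec c_\ell^T&d_\ell\end{bmatrix},
 \qquad\mat W\in\R^{k\times k}.
\]
The entries of $\mat W$ and of all the $\vec b_\ell,\vec c_\ell,d_\ell$ come from
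distinct off-diagonal pairs of $\mat E$. Hence they are independent
$\mathcal N(0,1)$ variables. Eliminating the indices in $J$ from $\mat M_j$ and
$\mat M_{j-1}$ changes the remaining entries by $O(1/s)$. So the leading
$k\times k$ block of $\Delta_j(\mat M)/\sqrt s$ converges to
\begin{equation}\label{eq:limit}
 \frac{\mat W^{-1}\vec b_\ell\,\vec c_\ell^T\mat W^{-1}}
      {d_\ell-\vec c_\ell^T\mat W^{-1}\vec b_\ell}.
\end{equation}

Write $\mat W^{-1}=\mu\vec f\vec g^T+\mat Z$, where $(\mu,\vec f,\vec g)$ is the
top singular triplet. We condition on $\mat W$, and we assume that the event of
Lemma~\ref{lem:tech}$(iii)$ holds. Set
\[
 u_\ell=\vec g^T\vec b_\ell,\qquad v_\ell=\vec c_\ell^T\vec f,\qquad
 w_\ell=(d_\ell-\vec c_\ell^T\mat Z\vec b_\ell)/\mu .
\]
These variables are independent, since $\vec f^T\mat Z=\vec 0^T$ and
$\mat Z\vec g=\vec0$. Multiplying \eqref{eq:limit} by $\vec f^T$ on the left and
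by $\vec g$ on the right gives a number of modulus $\mu Y_\ell$, where
\[
 Y_\ell=\abs{u_\ell v_\ell}\,/\,\abs{w_\ell-u_\ell v_\ell}.
\]
We have $\expec w_\ell^2=(1+\norm{\mat Z}_F^2)/\mu^2\in[c,C]$. Conditioning on
$\vec b_\ell$ shows that $\expec w_\ell^4\le9(\expec w_\ell^2)^2$. By the
Paley--Zygmund and Chebyshev inequalities, with probability at least $c$ we have
$c\le\abs{w_\ell}\le C$ and $1\le v_\ell\le2$. Given such values and any
$y\ge1$, the event $\abs{w_\ell-u_\ell v_\ell}\le\abs{w_\ell}/(2y)$ has
probability at least $c/y$, and it implies $Y_\ell\ge y$.

Thus the $Y_\ell$ are independent, and $\prob(Y_\ell\ge y)\ge c_0/y$ for all
$y\ge1$, with an absolute constant $c_0\in(0,1)$. They stochastically dominate
independent variables with values in $\{0\}\cup[1,k]$ and tail exactly $c_0/y$ on
$[1,k]$. The sum of these $k$ variables has mean $c_0k(1+\log k)$ and variance at
most $2c_0k^2$. By the Paley--Zygmund inequality,
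$\sum_\ell Y_\ell\ge ck\log m$ with probability at least $c$.

Finally, $\mu\ge\sqrt k/2$. Using \eqref{eq:variation} with $\vec f$ and $\vec g$
padded with zeros, we find that
$\liminf_s\kappa_*(\mat Q)/\sqrt s\ge cm^{3/2}\log m$ with probability at least
$c$. Fatou's lemma gives the statement, with a smaller $c$.
\end{proof}

\subsection{Arbitrary oblivious sketches}

The next result assumes nothing about the sketch, except that its distribution
is chosen before the input.

\begin{theorem}\label{thm:universal}
Let $2\le m\le n$, and let $\Omega$ be a random matrix with $n$ columns, any
number of rows, and any distribution. For every $t\ge1$ there are fixed matrices
$\mat X,\mat Y\in\R^{n\times m}$ of full rank such that
\[
 \prob\bigl(\kappa_*(\mat Q)\ge t\,m^2\bigr)\ge c/t .
\]
\end{theorem}

\begin{proof}
We use inputs supported on the first $m$ coordinates, so we may take $n=m$. Let
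$\mat Y=\mat I$, and let $\mat X$ be standard Gaussian and independent of
$\Omega$. We prove the bound for each fixed value of $\Omega$. Fubini's theorem
then provides a fixed $\mat X$ with the required property.

If $\mat S=\Omega^T\Omega$ is singular, the process breaks down. Otherwise it
almost surely does not. Let $\mat O$ be the orthogonal QR factor of $\mat S$. The
vector $\vec q_j$ is orthogonal to the first $j-1$ columns of $\mat S$, so
$\mat L=\mat O^T\mat Q$ is lower triangular. The matrix $\mat W=\mat O^T\mat X$
is standard Gaussian, and $\mat L=\mat W\widetilde{\mat R}$ with
$\widetilde{\mat R}$ upper triangular. Thus
$\mat W_j^{-1}=\widetilde{\mat R}_j\mat L_j^{-1}$, and $\Delta_j(\mat W)$ padded
with zeros equals $\widetilde{\mat R}\vec e_j\vec e_j^T\mat L^{-1}$. Let
$\vec z_j$ be a unit vector that spans its range. By \eqref{eq:kstar},
\[
 \kappa_*(\mat Q)\ge\norm{\mat L\vec e_j\vec e_j^T\mat L^{-1}}
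 =\norm{\mat W\vec z_j}\,\norm{\Delta_j(\mat W)} .
\]
Let $k=\lfloor m/2\rfloor$, and choose $j\le k$ to maximize
$\norm{\Delta_j(\mat W)}$. Both $j$ and $\vec z_j$ are functions of $\mat W_k$.
Given $\mat W_k$, the last $m-k$ entries of $\mat W\vec z_j$ form a standard
Gaussian vector. So $\norm{\mat W\vec z_j}\ge c\sqrt m$ with conditional
probability at least $1/2$. The result follows from Lemma~\ref{lem:tech}$(ii)$.
\end{proof}

Combining the upper and lower bounds determines the best guarantee that
oblivious sketching can give to this process.

\begin{corollary}\label{cor:minimax}
Let $K^*(m,\eta)$ be the infimum of the numbers $K$ for which some distribution
of $\Omega$ has the following property: for every input of full rank, with
probability at least $1-\eta$ there is no breakdown and
$\max\{\kappa(\mat Q),\kappa(\mat P)\}<K$. If $n\ge m\ge2$ and
$6e^{-m/30}\le\eta\le c$, then
\[
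 c\,m^2/\eta\le K^*(m,\eta)\le C\,m^2/\eta .
\]
The upper bound is attained by a Gaussian sketch with $2m$ rows.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}$(ii)$ with $\alpha=1$ and $s=2m$, and
Theorem~\ref{thm:universal}. In each case take $t$ to be a suitable constant
multiple of $1/\eta$.
\end{proof}

\begin{remark}
For subspace embeddings, a larger sketch is always more accurate. Here, by
Proposition~\ref{prop:sharp}$(ii)$, a larger Gaussian sketch makes the worst case
worse. The reason is that it reproduces the breakdowns of the deterministic
process more faithfully.
\end{remark}

\section{Application to fast sketches and nonsymmetric Lanczos}\label{sec:appl}

\subsection{Fast sketches}

On the basis of experiments with random vectors, it is suggested in
\cite[Section~4]{GPS25} that \eqref{eq:old} extends to other common sketches. For
several of them, including the sparse sign matrix used in that paper, no such
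bound holds for all vectors.

\begin{proposition}\label{prop:counter}
Suppose that the first two columns of $\Omega$ have the same norm almost surely.
This holds for sparse sign matrices, dense sign matrices, and subsampled
randomized Hadamard transforms. If $\vec x_1=\vec e_1+\vec e_2$ and
$\vec y_1=\vec e_1-\vec e_2$, the process almost surely breaks down at the first
step, for every $s$.
\end{proposition}

\begin{proof}
We have $\scpr{\Omega\vec x_1,\Omega\vec y_1}
=\norm{\Omega\vec e_1}^2-\norm{\Omega\vec e_2}^2=0$.
\end{proof}

One additional multiplication in the sketched space removes the problem.

\begin{proposition}\label{prop:compose}
Let $\varepsilon\in(0,1)$, and let $\Theta\in\R^{s'\times n}$ be a fixed matrix
such that
\[
 (1-\varepsilon)\norm{\vec x}^2\le\norm{\Theta\vec x}^2
 \le(1+\varepsilon)\norm{\vec x}^2\qquad\text{for all }\vec x\in\cQ\cup\cP .
\]
Let $\Omega=\Omega_0\Theta$, where $\Omega_0\in\R^{s\times s'}$ is a Gaussian
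sketch and $s\ge2m$. Then Theorem~\ref{thm:pivot} holds with
$144/(1-\varepsilon)$ in place of $144$. Theorem~\ref{thm:main} holds with the
threshold $t\,m^{3/2}\sqrt s$ multiplied by $(1+\varepsilon)/(1-\varepsilon)$.
\end{proposition}

\begin{proof}
Let $\widetilde{\mat Q},\widetilde{\mat P}$ be the output of the process with
input $\Theta\mat X,\Theta\mat Y$ and sketch $\Omega_0$. Both theorems apply to
this run. The two runs have the same breakdowns, and
$\Theta\mat Q=\widetilde{\mat Q}\mat D$ and
$\Theta\mat P=\widetilde{\mat P}\mat D^{-1}$ for a diagonal matrix $\mat D$.
Hence $\gamma_i\le\widetilde\gamma_i/(1-\varepsilon)$. Put
$\lambda=((1+\varepsilon)/(1-\varepsilon))^{1/2}$. Since both runs are balanced,
$D_{ii}^2=\norm{\Theta\vec q_i}/\norm{\Theta\vec p_i}\in[\lambda^{-1},\lambda]$,
so $\kappa(\mat D)\le\lambda$. Thus
$\kappa(\mat Q)\le\lambda\kappa(\Theta\mat Q)\le\lambda^2\kappa(\widetilde{\mat Q})$,
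and likewise for $\mat P$.
\end{proof}

For a random $\Theta$ independent of $\Omega_0$, one adds the probability that
the embedding property fails. With $s=2m$, applying $\Omega_0$ to $O(m)$ vectors
costs $O(s'm^2)$ operations. This is the order of the cost of the sketched inner
products when $\Theta$ is used alone. So the optimal guarantee of
Corollary~\ref{cor:minimax} is available at the asymptotic cost of the original
algorithm.

\subsection{The randomized nonsymmetric Lanczos algorithm}

The Lanczos variant of \cite[Section~5.2]{GPS25} starts from vectors $\vec b$ and
$\vec c$. At step $i\ge2$ it feeds $\mat A\vec q_{i-1}$ and
$\mat A^T\vec p_{i-1}$ to the process. These inputs depend on $\Omega$, but the
subspaces that they generate do not.

\begin{corollary}
Let $\mat A\in\R^{n\times n}$ and $\vec b,\vec c\in\R^n$ be fixed, and suppose
that the Krylov subspaces $\mathcal K_m(\mat A,\vec b)$ and
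$\mathcal K_m(\mat A^T,\vec c)$ have dimension $m$. With a Gaussian sketch that
has $s\ge2m$ rows, the randomized nonsymmetric Lanczos algorithm almost surely
completes $m$ steps. Its balanced bases satisfy the bounds of
Theorems~\ref{thm:pivot} and~\ref{thm:main}.
\end{corollary}

\begin{proof}
By induction, as long as there is no breakdown, $\vec q_i$ is a polynomial in
$\mat A$ of exact degree $i-1$ applied to $\vec b$. The same holds for
$\vec p_i$, with $\mat A^T$ and $\vec c$. So the algorithm computes the output of
the process for the fixed matrices
$\mat X=[\vec b,\dots,\mat A^{m-1}\vec b]$ and
$\mat Y=[\vec c,\dots,(\mat A^T)^{m-1}\vec c]$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

We have turned the fixed-vector estimate of \cite{GPS25} into guarantees for the
entire randomized two-sided Gram-Schmidt process, valid for every input. With a
Gaussian sketch of $2m$ rows, possibly composed with a fast embedding, the bases
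have condition number $O(m^2/\eta)$ with probability $1-\eta$, provided that
$\eta$ is not exponentially small. No oblivious sketch achieves a better order.

Two questions are left open. Proposition~\ref{prop:log} shows that a logarithm
appears for large $s$ at constant failure probability, but it does not locate the
transition; Theorem~\ref{thm:main}$(ii)$ only shows that it lies beyond
$m^{2-\alpha}$ for every $\alpha>0$. Also, we have not analyzed rounding errors.
The bounds proved here supply the control of the basis growth that such an
analysis would require.

\appendix

\section{A technical lemma}

The estimates below are used in Section~\ref{sec:lower}. Testing the inverse on a
normal vector to the other rows is the idea of \cite{RV08}, and part $(ii)$ is
analogous to \cite[Lemma~3.2]{Urs26}.

\begin{lemma}\label{lem:tech}
Let $\mat W\in\R^{k\times k}$ be standard Gaussian, and let $t\ge1$.
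\begin{enumerate}[label=(\roman*)]
\item $\prob(\norm{\Delta_k(\mat W)}\ge t\sqrt k)\ge c/t$.
\item $\prob(\max_{j\le k}\norm{\Delta_j(\mat W)}\ge t\,k^{3/2})\ge c/t$.
\item If $k\ge2$, then with probability at least $1/10$,
\[
 \tfrac12\sqrt k\le\norm{\mat W^{-1}}\le\norm{\mat W^{-1}}_F\le C\sqrt k
 \qquad\text{and}\qquad
 \norm{\mat W^{-1}}_F^2-\norm{\mat W^{-1}}^2\ge ck .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$. Let $\mat A$ consist of the first $j-1$ rows of $\mat W_j$, and let
$\vec w^T$ be its last row. Choose a unit vector $\vec z\in\ker\mat A$ as a
function of $\mat A$. Put $\xi_j=\vec w^T\vec z$ and
$\vec h^T=[-\vec w^T\mat A^\dagger,\ 1]$. Given the first $j-1$ rows of $\mat W$,
the variable $\xi_j$ is $\mathcal N(0,1)$ and independent of $\vec h$. In
particular, $\xi_1,\dots,\xi_k$ are independent. By \eqref{eq:block},
\begin{equation}\label{eq:Winv}
 \mat W_j^{-1}=[\mat A^\dagger,\ \vec0]+\vec z\vec h^T/\xi_j .
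\end{equation}
For $j\ge2$, the variable $\norm{\vec h}^2-1$ has the law of
$\vec g^T(\mat A\mat A^T)^{-1}\vec g$, with $\vec g$ an independent standard
Gaussian vector. By \cite[Theorem~3.2.12]{Mui82}, this is the law of a ratio
$\chi_{j-1}^2/\chi_2^2$ of independent variables. Hence
$\expec\norm{\vec h}^{-2}=2/(j+1)$, which also holds for $j=1$. Markov's
inequality gives $\prob(\norm{\vec h}\ge\sqrt j/2)\ge1/2$.

The rank-one matrix $\Delta_j(\mat W)$ has the same last row and last column as
$\mat W_j^{-1}$. Its last column is $\vec z/\xi_j$, so it equals
$\vec z\,\vec e_j^T\mat W_j^{-1}/z_j$. By \eqref{eq:Winv},
\[
 \norm{\Delta_j(\mat W)}=\norm{\vec a+\vec h/\xi_j},
\]
where $\vec a$ depends only on $\mat A$. For at least one of the two signs of
$\xi_j$, this norm is at least $\norm{\vec h}/\abs{\xi_j}$. Let
$0<\varepsilon\le1$ and $\omega=\prob(\chi_1\le\varepsilon)$, so that
$\varepsilon/2\le\omega\le\varepsilon$. We have shown that
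\[
 \prob(F_j)\ge\omega/4,\qquad\text{where }
 F_j=\bigl\{\abs{\xi_j}\le\varepsilon,\
   \norm{\Delta_j(\mat W)}\ge\sqrt j/(2\varepsilon)\bigr\}.
\]
Taking $j=k$ and $\varepsilon=1/(2t)$ proves $(i)$.

For $(ii)$, let $J=\{j:k/2\le j\le k\}$ and $\varepsilon=1/(8\abs Jt)$. For
$j\in J$, the event $F_j$ implies $\norm{\Delta_j(\mat W)}\ge tk^{3/2}$. Since
the $\xi_j$ are independent, $\prob(F_i\cap F_j)\le\omega^2$ for $i\ne j$. By
Bonferroni's inequality,
\[
 \prob\Bigl(\bigcup_{j\in J}F_j\Bigr)
 \ge\frac{\abs J\omega}4-\frac{(\abs J\omega)^2}2
 \ge\frac3{16}\abs J\omega\ge\frac ct .
\]

For $(iii)$, we intersect three events. First, \eqref{eq:Winv} with $j=k$ gives
$\norm{\mat W^{-1}}\ge\norm{\vec z^T\mat W^{-1}}=\norm{\vec h}/\abs{\xi_k}$. This
is at least $\sqrt k/2$ with probability at least
$\frac12\prob(\chi_1\le1)>0.34$.

Second, let $\vec g$ be an independent standard Gaussian vector. By
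\eqref{eq:Winv} and rotational invariance, $\norm{\mat W^{-1}\vec g}$ has the law
of a ratio $\chi_k/\chi_1$ of independent variables. Given $\mat W$, the
Paley--Zygmund inequality shows that
$\norm{\mat W^{-1}\vec g}^2\ge\norm{\mat W^{-1}}_F^2/2$ with probability at least
$1/12$. Therefore
\[
 \prob(\norm{\mat W^{-1}}_F\ge140\sqrt k)
 \le12\,\prob\bigl(\chi_k/\chi_1\ge140\sqrt{k/2}\bigr)\le\tfrac1{10}.
\]

Third, apply \eqref{eq:block} with $\mat L$ equal to the last two rows of
$\mat W$ and with $\mat Z$ orthonormal. The Gram determinant of the last two
columns of $\mat W^{-1}$ is $\det(\mat L\mat Z)^{-2}$, where $\mat L\mat Z$ is a
$2\times2$ standard Gaussian matrix. Since $\expec\det(\mat L\mat Z)^2=2$, this
Gram determinant is below $1/40$ with probability at most $1/20$. By symmetry the
same holds for each pair of columns. So, with probability at least $9/10$, at
least half of the pairs have Gram determinant at least $1/40$. Let
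$\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $\mat W^{-1}$. The sum of
all these Gram determinants is $\sum_{a<b}\sigma_a^2\sigma_b^2$, and hence
\[
 \frac{k(k-1)}{160}\le\sum_{a<b}\sigma_a^2\sigma_b^2
 \le\norm{\mat W^{-1}}_F^2\bigl(\norm{\mat W^{-1}}_F^2-\sigma_1^2\bigr).
\]
The three events hold together with probability at least $0.34-0.1-0.1>1/10$,
and they imply $(iii)$.
\end{proof}

\end{document}
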